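# Which Gaussian Processes Have Stable Minimizers? Necessary and Sufficient Separation for Small Loss Bounds and Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding a Gaussian process to the empirical loss turns a single call to an optimization oracle into an online or a private learner. Block and Shetty analyzed this method for classes whose functions are pairwise $\rho$-separated. We ask what separation is *necessary*, and answer the question for every finite class up to logarithmic factors. What matters is the distance from a function to *averages* of other functions, and the two learning problems call for different averages. Regret is determined by the least drift of a stationary Markov chain on the class. As a consequence, a worst-case regret bound for the Gaussian perturbed leader implies a small-loss bound, even when the algorithm is far from private. The noise needed for $(\epsilon,\delta)$-stability is determined by a small-ball version of separation, and it can be polynomial in $1/\delta$ for a well-separated class. Our main tool extends Nazarov's inequality: if every convex combination of $k$ out of $n$ jointly Gaussian variables has standard deviation at least $r$, then the $k$-th root of the distribution function of their maximum is $O(\sqrt{\log(en)/k}\,/r)$-Lipschitz.

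## 1 Introduction

Empirical risk minimization (ERM) is often the only operation that can be carried out in practice on a large function class. Exact minimizers are unstable, which makes them unsuitable for online learning and for differentially private learning. The usual remedy is to perturb the objective at random before calling the ERM oracle (Kalai and Vempala, 2005). Because the oracle accepts only short inputs, the perturbations of different functions must be strongly correlated, and one has to ask which correlations still give stability.

Block and Shetty (2025) propose a simple condition for Gaussian perturbations, $\rho$-separation: any two functions are at distance at least $\rho$ in the canonical metric of the process. They use it to control the law of the minimizer multiplicatively. From this single property they derive both differential privacy and *small-loss* bounds, in which regret scales with the loss $L^\star$ of the best function. Earlier small-loss analyses of perturbed leaders also pass through privacy-like stability (Hutter and Poland, 2005; Abernethy et al., 2019; Wang et al., 2022). These works give sufficient conditions only. They do not say how much noise a given process needs, or whether small-loss bounds need privacy at all.

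In this work we answer both questions, for an arbitrary Gaussian process on a class of $N$ functions.

- We determine the regret of the Gaussian perturbed leader within a factor $O(\sqrt{\log N})$, in terms of a parameter we call *stationary separation* (Theorem 1). The same parameter governs worst-case and small-loss regret.
- We determine the noise needed for $(\epsilon,\delta)$-stability within a factor polylogarithmic in $N/\delta$ (Theorem 2). We also give a sharper sufficient condition, *$k$-wise separation* (Theorem 3). For binary classes, it reduces the dependence of the noise on $\rho$ from $\rho^{-2}$ to $\rho^{-1}$.

Pairwise separation turns out not to suffice for privacy when the functions have unequal norms. The stability lemma of Block and Shetty (2025) therefore needs an additional hypothesis (Section 3.2). Their small-loss theorem is nevertheless true, and follows from Theorem 1.

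Our privacy results rest on a new anti-concentration inequality for Gaussian maxima (Theorem 4). Section 2 introduces the separation parameters, Section 3 states the results, and Section 4 gives the main arguments. Related work is discussed in Appendix A.

## 2 Prerequisite Notions and Separation from Averages

### 2.1 Notions from Learning Theory

Fix points $Z_1,\dots,Z_m$ and identify a function $f$ with the vector $(f(Z_i)/\sqrt m)_{i\le m}$. The Euclidean norm $\|\cdot\|$ is then the empirical $L^2$ norm. Throughout, $\mathcal F\subset\mathbb R^m$ consists of $N\ge2$ distinct vectors, $\xi$ is a standard Gaussian vector with law $\gamma$ and density $\varphi$, and
$$\omega(f)=\langle\xi,f\rangle .$$
Every centered Gaussian process consisting of $N$ distinct variables has this form.

Let $\rho$ and $D$ be the least and greatest distances between distinct functions. Let $\mathcal G=\mathbb E\max_f\omega(f)$ be the Gaussian complexity, so that $D/\sqrt{2\pi}\le\mathcal G\le D\sqrt{2\log N}$. Given a noise level $\eta>0$ and a mean function $L:\mathcal F\to\mathbb R$, we write $p_L$ for the law of the almost surely unique minimizer of $L+\eta\omega$.

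**Online Learning.** Losses $\ell_t:\mathcal F\to[0,1]$ arrive one at a time. Put $L_t=\sum_{s\le t}\ell_s$ and $L^\star=\min_fL_T(f)$. Gaussian Follow the Perturbed Leader (FTPL) draws fresh noise in each round and plays the minimizer of $L_{t-1}+\eta\omega$. Its expected regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\langle p_{L_{t-1}},\ell_t\rangle-L^\star .$$
Let $\mathcal R(\eta,\bar L)$ be the supremum of $\mathrm{Reg}_T$ over all horizons and all loss sequences with $L^\star\le\bar L$.

**Differential Privacy.** Perturbed ERM outputs a sample from $p_L$, where $L$ is the total loss on the data. We use the form of stability studied by Block and Shetty (2025).

**Definition 1.** A noise level $\eta$ is *$(\epsilon,\delta)$-stable* if $p_L(f)\le e^\epsilon p_{L'}(f)+\delta$ for all $f$ whenever $\|L-L'\|_\infty\le1$. The infimum of such $\eta$ is $\eta^\star(\epsilon,\delta)$.

By rescaling, every level above a stable level is stable. Differential privacy (Dwork et al., 2006) asks for the same inequality on sets of functions. The noise it requires thus lies between $\eta^\star(\epsilon,\delta)$ and $\eta^\star(\epsilon,\delta/N)$.

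In both settings we allow arbitrary bounded losses, as any guarantee stated in terms of $\omega$ alone must. Any loss vector can be realized by adding a context outside $\{Z_i\}$, and this leaves $\omega$ unchanged.

**Standard Facts.** We use the following results.

- **(F1)** If $h$ is 1-Lipschitz, then $\mathbb Ee^{s(h(\xi)-\mathbb Eh(\xi))}\le e^{s^2/2}$ (Boucheron et al., 2013, Theorem 5.5). By Jensen's inequality, the barycenter $\beta=\mathbb E[\xi\mid\xi\in K]$ of a set of measure $p>0$ satisfies $\|\beta\|\le\sqrt{2\log(1/p)}$.
- **(F2)** The map $b\mapsto\gamma\{x:\langle a_i,x\rangle\le b_i\ \forall i\}$ is log-concave (Prékopa, 1973).
- **(F3)** For a seminorm $Y$ and any $y$, we have $\mathbb P(Y(\xi-y)\le u)\le\mathbb P(Y(\xi)\le u)$ (Anderson, 1955).
- **(F4)** If $X$ is log-concave, then $\mathbb P(|\langle a,X\rangle|>u\,\mathbb E|\langle a,X\rangle|)\le2e^{-cu}$ (Borell, 1974).
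- **(F5)** If $Y$ is a seminorm and $\mathbb P(Y(\xi)\le u)\le\frac12$, then $\mathbb P(Y(\xi)\le\theta u)\le C\theta\,\mathbb P(Y(\xi)\le u)$ for $\theta\in[0,1]$ (Latała, 1999).

**Additional Notation.** The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to universal constants. We write $\operatorname{osc}h=\max h-\min h$.

### 2.2 Key Definitions: Three Measures of Separation

For $f\in\mathcal F$ and a distribution $\lambda$ on $\mathcal F\setminus\{f\}$, define the *drift*
$$d(f,\lambda)=\Big\|f-\sum_g\lambda_g\,g\Big\| .$$
Pairwise separation bounds the drift of point masses. Each of our parameters allows a larger family of distributions.

**Definition 2.** The *$k$-wise separation* $\rho_k$ is the least drift $d(f,\lambda)$ with $\lambda$ supported on at most $k$ functions. Without the restriction on the support, we write $\rho_\infty$.

Thus $\rho=\rho_1\ge\rho_2\ge\dots\ge\rho_\infty$, and $\rho_\infty>0$ exactly when $\mathcal F$ is in convex position.

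**Definition 3.** For $\delta\in(0,1)$, the *small-ball separation* $\rho_{\rm sb}(\delta)$ is the infimum of those $u$ for which some pair $(f,\lambda)$ satisfies
$$d(f,\lambda)\le u\qquad\text{and}\qquad\mathbb P\Big(\sum_g\lambda_g|\omega(g)-\omega(f)|\le u\Big)\ge\delta .$$

**Definition 4.** The *stationary separation* $\rho_{\rm st}$ is the minimum of $\mathbb E\|\mathbf f-\mathbb E[\mathbf g\mid\mathbf f]\|$ over random pairs $(\mathbf f,\mathbf g)$ in $\mathcal F$ such that $\mathbf f$ and $\mathbf g$ have the same law and $\mathbf f\ne\mathbf g$ almost surely.

In words, $\rho_{\rm st}$ is the least average drift of a stationary Markov chain on $\mathcal F$ that moves at every step. The following comparisons are proved in Appendix D.

**Proposition 1.**

1. *$\max\{\rho_\infty,\ \rho^2/(2D)\}\le\rho_{\rm st}\le\rho$.*
2. *If all functions have the same norm, which is at most 1, then $\rho_\infty\ge\rho^2/2$.*
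3. *If $\mathcal F$ is binary-valued, then $\rho_k\ge\rho/\sqrt k$.*
4. *The function $\rho_{\rm sb}$ is positive and nondecreasing, and $\rho_{\rm sb}(\delta')\lesssim(\delta'/\delta)\,\rho_{\rm sb}(\delta)$ for $\delta\le\delta'\le\frac12$.*
5. *$\rho_{\rm st}\gtrsim\rho_k/\log^{3/2}N$ for $k=\lceil\log(64N)\rceil$.*

Knowing the pairwise distances up to a constant factor does not determine these parameters. Consider, for $N\ge3$, the *straight line* $\{ie_0/N\}_{i\le N}$. It has $\rho_2=0$. It also has $\rho_{\rm st}\asymp N^{-2}$, because the reflecting random walk drifts only at the two endpoints. The *bent line* $\{(ie_0+e_i)/N\}_{i\le N}$ has the same distances within a factor $\sqrt3$. Yet projecting onto $e_i$ shows that it has $\rho_{\rm st}\ge\rho_\infty\ge1/N$.

## 3 Main Results

We first characterize the regret of Gaussian FTPL, and then the noise required for privacy. All lower bounds concern the Gaussian perturbation under study, rather than arbitrary oracle-efficient algorithms.

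### 3.1 Small-Loss Bounds Without Privacy

**Theorem 1.** *Let $\Gamma=\mathcal G\sqrt{\log N}/\rho_{\rm st}$. For every class and every $\bar L\ge1$,*
$$\min\Big\{\bar L,\ \sqrt{\frac{\Gamma\bar L}{\log N}}\Big\}\ \lesssim\ \inf_{\eta>0}\mathcal R(\eta,\bar L)\ \lesssim\ \sqrt{\Gamma\bar L}+\Gamma .$$
*Moreover, for every $T\ge4$ and every $\eta$, some loss sequence of length $T$ has*
$$\mathrm{Reg}_T\gtrsim\frac{\min\{T,\sqrt{\Gamma T}\}}{\log^{3/4}N}.$$

For $\bar L\ge\Gamma$, the first two bounds differ by $O(\sqrt{\log N})$. The last bound shows that adaptivity is automatic. If the tuned algorithm has worst-case regret at most $\sqrt{BT}$ for all $T$, then $\Gamma\lesssim B\log^{3/2}N$, and the corresponding small-loss bound follows.

**Comparison to Block and Shetty (2025).** For a $[-1,1]$-valued class, Proposition 1 gives $\Gamma\lesssim\rho^{-2}\log N$. Hence the regret is
$$O\big(\rho^{-1}\sqrt{\bar L\log N}+\rho^{-2}\log N\big),$$
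which is their Theorem 1 without the dependence on $\log T$. The straight line shows that this power of $\rho$ in the leading term cannot be improved for all classes. It is, however, far from tight for others. By parts 3 and 5 of Proposition 1, every binary class has $\rho/\log^2N\lesssim\rho_{\rm st}\le\rho$. The leading term is then $\sqrt{\mathcal G\bar L/\rho}$, up to powers of $\log N$.

### 3.2 Privacy

We begin with an example. Let $\mathcal F$ consist of the constants $-1,0,1$, so that $\rho=1$. Use the loss $|\hat y-y|/2$ and two neighboring datasets with labels $(1,-1)$ and $(0,-1)$. The total losses of the three functions are $(1,1,1)$ and $(\frac12,\frac12,\frac32)$. Perturbed ERM outputs $0$ with probability zero on the first dataset. On the second, it outputs $0$ whenever $-1/\eta<\xi<0$. For small $\delta$, privacy therefore requires $\eta\gtrsim1/\delta$, whatever the value of $\epsilon$.

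Lemma 1 and Theorem 2 of Block and Shetty (2025, February version) assert that $\eta=O(\sqrt{\log(1/\delta)}/\epsilon)$ suffices here. Their proof uses $\langle f,g\rangle\le\langle f,f\rangle$, which holds when all norms are equal but can fail otherwise. Note that this class has $\Gamma\asymp1$, so Theorem 1 gives it regret $O(\sqrt{\bar L})$ at every horizon.

The correct noise level in general is as follows.

**Theorem 2.** *For every class, every $\epsilon\in(0,1]$ and every $\delta\in(0,\epsilon/80]$,*
$$\frac{1}{\epsilon\,\rho_{\rm sb}(\delta/\epsilon)\,\log(N/\delta)}\ \lesssim\ \eta^\star(\epsilon,\delta)\ \lesssim\ \frac{\log N\,\log(1/\delta)}{\epsilon\,\rho_{\rm sb}(\delta/\epsilon)} .$$

The next condition is easier to check and has smaller logarithmic factors.

**Theorem 3.** *Let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. For every $k$ with $\rho_k>0$, the noise level*
$$\eta=\frac{524\,\delta^{-1/k}\sqrt{k\log(eN)}}{\epsilon\,\rho_k}$$
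*is $(\epsilon,\delta)$-stable.*

Apply the theorem with $\delta/N$ in place of $\delta$ and with $k=\lceil\log(N/\delta)\rceil$. Perturbed ERM is then $(\epsilon,\delta)$-differentially private with
$$\eta\lesssim\frac{\sqrt{\log N\,\log(N/\delta)}}{\epsilon\,\rho_k},$$
and its expected excess empirical risk on $n$ examples is at most $\eta\mathcal G/n$. So it suffices to separate each function from averages of *logarithmically many* others, and convex position is not required. For binary classes, the noise is $O(\sqrt{\log N}\log(N/\delta)/(\epsilon\rho))$.

Together, the two theorems identify the exponent of $\delta$.

**Corollary 1.** *If $\mathcal F$ is in convex position, then $\eta^\star(\epsilon,\delta)\lesssim\sqrt{\log(e/\delta)}/(\epsilon\rho_\infty)$ for $\epsilon\le1$. Otherwise, let $k$ be the largest integer with $\rho_k>0$. Then, for fixed $\mathcal F$ and $\epsilon\le1$,*
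$$\eta^\star(\epsilon,\delta)=\delta^{-1/k+o(1)}\qquad\text{as }\delta\to0 .$$

## 4 Analysis Techniques

We first present the Gaussian inequality behind the privacy results. We then turn to online learning and to the proofs of Theorems 2 and 3.

### 4.1 A Higher-Order Nazarov Inequality

For nonzero $a_1,\dots,a_n\in\mathbb R^m$ and $b\in\mathbb R^n$, put
$$\psi(x)=\max_{i\le n}\big(\langle a_i,x\rangle-b_i\big),\qquad\Psi(u)=\mathbb P(\psi(\xi)\le u),\qquad\Lambda=\log(en).$$
The function $\Psi$ is continuous, and it is log-concave by (F2).

**Theorem 4.** *If every convex combination of at most $k$ of the $a_i$ has norm at least $r>0$, then $\Psi^{1/k}$ is Lipschitz with constant $131\sqrt{\Lambda/k}\,/r$.*

For $k=1$ this is Nazarov's inequality, up to the constant. For $k\approx\log(1/\Psi)$ it bounds the density *relative to* $\Psi$, which is what privacy requires. The Lipschitz constant has the optimal order for all $k\le\sqrt n$. Indeed, for independent standard variables we have $r=1/\sqrt k$, and $\Psi^{1/k}$ is the $(n/k)$-th power of the normal distribution function, whose largest slope has order $\sqrt{\log(en/k)}$.

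The theorem follows from a more flexible lemma. Call $a_i$ *active* at $z$ if $i$ attains the maximum that defines $\psi(z)$.

**Lemma 1.** *Let $p=\Psi(0)>0$, let $k\ge1$ be an integer, and let $r>0$. Put*
$$H=\sqrt{3k\Lambda}+\sqrt{2\log(6/p)},\qquad\tau=\frac{r\,p^{1/k}}{48e}\sqrt{\frac k\Lambda}.$$
*Suppose that $\|v\|\ge r$ whenever $v$ is a convex combination of at most $k$ vectors active at a point $z$ with $\psi(z)>-2\tau$ and $\langle v,z\rangle\le H\|v\|$. Then $\Psi(-\tau)\ge e^{-k}p$.*

The proof is in Appendix B. The idea is to move each point of the polyhedron $\{\psi\le0\}$ inward by a proximal step. A step that involves at most $k$ constraints descends steeply, by hypothesis. A step that involves more can be reversed and lengthened, and doing so expands volume in at least $k$ directions. Since the total Gaussian mass is one, steps of the second kind must be rare.

*Proof of Theorem 4.* Fix $u$ with $p=\Psi(u)>0$ and apply Lemma 1 to $\psi-u$. By concavity, the left derivative of $\log\Psi$ at $u$ is at most $k/\tau$. The left derivative of $\Psi^{1/k}$ is therefore at most $p^{1/k}/\tau=48e\sqrt{\Lambda/k}\,/r$. The function $\Psi^{1/k}$ is continuous everywhere and locally absolutely continuous where it is positive, so the claim follows. ∎

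To apply this to minimizers, fix $f$ and $L$, and set
$$a_g=f-g,\qquad b_g=\frac{L(g)-L(f)}{\eta}\qquad(g\ne f).$$
If $\|L-L'\|_\infty\le1$, then
$$p_L(f)=\Psi(0)\qquad\text{and}\qquad p_{L'}(f)\ge\Psi(-2/\eta).\tag{1}$$

### 4.2 Online Learning Proofs

The usual analysis compares the perturbed leader with the same algorithm one round later. In the example of Section 3.2, no multiplicative comparison of this kind holds. We instead compare with a leader that carries an extra, fixed regularizer, which appears only in the analysis.

**Lemma 2.** *There is a function $h:\mathcal F\to\mathbb R$ with $\operatorname{osc}h\le D$ that has the following property. If $\mu=1/(\eta\rho_{\rm st})\le1$ and $\operatorname{osc}(L-L')\le1$, then for all $f$,*
$$p_L(f)-p_{L'+h/\rho_{\rm st}}(f)\le\mu\,p_L(f)\Big(1+\sqrt{2\log(1/p_L(f))}\Big),$$
*where the right side is read as zero if $p_L(f)=0$.*

*Proof.* Let $\pi$ be a distribution on ordered pairs of distinct functions, and consider
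$$\sum_{f\ne g}\pi(f,g)\big[\langle v_f,g-f\rangle+h(g)-h(f)\big].$$
Take the supremum over all $h$ and all vectors $v_f$ of norm at most 1. It is infinite unless the two marginals of $\pi$ agree. When they agree, it equals $\mathbb E\|\mathbf f-\mathbb E[\mathbf g\mid\mathbf f]\|$. The expression is bilinear and $\pi$ ranges over a compact convex set, so the minimax theorem gives
$$\rho_{\rm st}=\sup_{v,h}\ \min_{f\ne g}\big[\langle v_f,g-f\rangle+h(g)-h(f)\big].\tag{2}$$
Whenever the minimum is nonnegative, $\operatorname{osc}h\le D$. The supremum is therefore attained, and we fix a maximizer $(v,h)$.

Let $K$ be the set of $\xi$ for which $f$ minimizes $L+\eta\omega$. Assume that $p=\gamma(K)>0$, and let $\beta$ be the barycenter of $K$. By (2), $f$ minimizes $L'+h/\rho_{\rm st}+\eta\omega$ at every point of $K+\mu v_f$. Jensen's inequality gives
$$\gamma(K+\mu v_f)\ge p\,e^{-\mu\|\beta\|-\mu^2/2}\ge p\,(1-\mu\|\beta\|-\mu).$$
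Now apply (F1). ∎

For the converse, we choose a mean function under which the minimizer nearly follows the stationary law of an optimal chain. Stationarity then makes the mean function cancel.

**Lemma 3.** *Let $\Delta=2\rho_{\rm st}\sqrt{2\log(2N)}$. For every $\eta$, there are a set $A\subset\mathcal F$ and a mean function $L$ with $\operatorname{osc}L\le\eta D\sqrt{2\log(2N)}$ such that*
$$p_L(A)-p_{L+\eta\Delta\mathbf 1_A}(A)\ge\tfrac1{16}.$$

*Proof.* By scaling, take $\eta=1$. Let $\pi$ attain $\rho_{\rm st}$, let $\nu$ be its marginal, and put $q(f)=\frac12\nu(f)+\frac1{2N}$.

The concave function $L\mapsto\mathbb E\min(L+\omega)-\langle q,L\rangle$ is invariant under adding constants to $L$, and it is at most $-\operatorname{osc}L/(2N)$. It therefore has a maximizer. Its gradient is $p_L-q$, so $p_L=q$ at the maximizer. For all $f\neq g$,
$$\frac1{2N}\le p_L(f)\le\exp\Big(-\frac{(L(f)-L(g))_+^2}{2D^2}\Big),$$
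which gives the bound on $\operatorname{osc}L$.

Let $f^\star$ be the minimizer of $L+\omega$, and let $\mathrm{gap}$ be the difference between the two smallest values. Put $\beta_f=\mathbb E[\xi\mid f^\star=f]$. By (F1), $\|\beta_f\|\le\sqrt{2\log(2N)}$. For every $g\ne f$,
$$\mathbb E[\mathrm{gap}\mid f^\star=f]\le L(g)-L(f)+\langle\beta_f,g-f\rangle .$$
Average this over $\pi$. The terms involving $L$ cancel, and we obtain
$$\sum_f\nu(f)\,\mathbb E[\mathrm{gap}\mid f^\star=f]\le\Delta/2 .$$
Markov's inequality and $q\ge\nu/2$ give $\mathbb P(\mathrm{gap}<\Delta)\ge\frac14$.

By averaging over a uniformly random subset, there is a set $A$ such that, with probability at least $\frac1{16}$, the gap is below $\Delta$, the minimizer is in $A$, and the runner-up is not. On this event, adding $\Delta\mathbf 1_A$ moves the minimizer out of $A$. Adding $\Delta\mathbf 1_A$ never moves the minimizer into $A$. ∎

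Appendix C derives Theorem 1 from these two lemmas.

### 4.3 Differential Privacy Proofs

*Proof of Theorem 3.* Let $p=p_L(f)$ and $p'=p_{L'}(f)$. We may assume that $p\ge\delta$. By (1) and Theorem 4 with $r=\rho_k$,
$$p^{1/k}-p'^{\,1/k}\le\frac{262\sqrt{\log(eN)/k}}{\eta\rho_k}=\frac{\epsilon\,\delta^{1/k}}{2k}\le\frac{\epsilon\,p^{1/k}}{2k}.$$
Hence $p'\ge(1-\frac\epsilon{2k})^kp\ge(1-\frac\epsilon2)p\ge e^{-\epsilon}p$. ∎

For Theorem 2, we show that a cell whose measure changes quickly produces a pair $(f,\lambda)$ as in Definition 3.

**Lemma 4.** *In the setting of (1), if $p=\Psi(u)>0$, then the right derivative of $\log\Psi$ at $u$ is at most*
$$\frac{C\log N\,\log(e/p)}{\rho_{\rm sb}(p/2)}.$$
*It is also at most $\sqrt{2\log(1/p)}/\rho_\infty$ when $\rho_\infty>0$.*

*Proof.* Absorb $u$ into $b$. Let $K(b)=\{x:\langle a_g,x\rangle\le b_g\ \forall g\}$ and $U(b)=\log\gamma(K(b))$. The function $U$ is concave and nondecreasing, and it is finite near $b$. It therefore has a supergradient $w\ge0$ at $b$. The derivative in question is at most $W=\sum_gw_g$, which we may assume is positive. Put $\lambda=w/W$. Let $\beta$ be the barycenter of $K=K(b)$, and let $s_g=b_g-\langle a_g,\beta\rangle>0$ be the mean slack of constraint $g$.

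*Translation.* Adding $\langle a_g,y\rangle$ to each $b_g$ translates $K$ by $y$. The gradient of $\log\gamma(K+y)$ at $y=0$ is $-\beta$. The supergradient inequality thus forces $\sum_gw_ga_g=-\beta$, so
$$d(f,\lambda)=\|\beta\|/W\le\sqrt{2\log(1/p)}\,/W.\tag{3}$$
This proves the second claim.

*Dilation.* We apply Lemma 1 to
$$\psi_1(x)=\max_g\frac{\langle a_g,x\rangle-b_g}{s_g}=\max_g\frac{\langle a_g,x-\beta\rangle}{s_g}-1,$$
with $k=\lceil\log(e/p)\rceil$ and $r=1/(4H)$. Here $H\asymp\sqrt{k\Lambda}$ and $p^{1/k}\ge1/e$, so $1/\Lambda\lesssim\tau\le\frac14$.

To check the hypothesis, let $v$ be a convex combination of vectors $a_g/s_g$ active at $z$, where $\psi_1(z)>-2\tau$ and $\langle v,z\rangle\le H\|v\|$. Since $\|\beta\|\le H$,
$$\tfrac12\le\psi_1(z)+1=\langle v,z-\beta\rangle\le2H\|v\|,$$
so $\|v\|\ge r$. Since $\{\psi_1\le-\tau\}=K(b-\tau s)$, the lemma gives
$$U(b)-k\le U(b-\tau s)\le U(b)-\tau\langle w,s\rangle .$$
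Therefore
$$\langle w,s\rangle\le k/\tau\lesssim\log N\,\log(e/p).\tag{4}$$

*Conclusion.* Let $Y(x)=\sum_g\lambda_g|\langle a_g,x\rangle|$. Conditionally on $\xi\in K$, the slack of constraint $g$ is nonnegative with mean $s_g$. Its mean absolute deviation is thus at most $2s_g$, and
$$\mathbb E[Y(\xi-\beta)\mid\xi\in K]\le2\langle w,s\rangle/W.$$
By Markov's inequality and (F3), $\mathbb P\big(Y(\xi)\le4\langle w,s\rangle/W\big)\ge p/2$. Together with (3) and (4), this gives $\rho_{\rm sb}(p/2)\lesssim\log N\log(e/p)/W$. ∎

*Proof of Theorem 2.* Write $\alpha=\delta/\epsilon\le\frac1{80}$.

*Upper bound.* By part 4 of Proposition 1, $p/\rho_{\rm sb}(p/2)\lesssim(p+\alpha)/\rho_{\rm sb}(\alpha)$ for all $p\in(0,1]$. By Lemma 4, wherever $\Psi\ge\delta/4$, the right derivative of $\log(\Psi+\alpha)$ is at most
$$W_0=\frac{C\log N\,\log(1/\delta)}{\rho_{\rm sb}(\alpha)}.$$
Take $\eta=8W_0/\epsilon$. Integrating over the part of $[-2/\eta,0]$ where $\Psi\ge\delta/4$ gives
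$$\Psi(0)+\alpha\le e^{\epsilon/4}\big(\Psi(-2/\eta)+\delta/4+\alpha\big).$$
Since $e^{\epsilon/4}\delta/4+(e^{\epsilon/4}-1)\alpha\le\delta$, stability follows from (1).

*Lower bound.* Let $\eta$ be stable, and put $u=2\rho_{\rm sb}(40\alpha)\lesssim\rho_{\rm sb}(\alpha)$. Choose $(f,\lambda)$ such that $d(f,\lambda)\le u$ and the convex set
$$E=\Big\{x:\sum_g\lambda_g|\langle a_g,x\rangle|\le u\Big\}$$
has measure at least $40\alpha$. For $g\ne f$, let $u_g=\mathbb E[\,|\langle a_g,\xi\rangle|\mid\xi\in E]$. Then $\sum_g\lambda_gu_g\le u$.

Define $L^{(j)}(f)=j$ and $L^{(j)}(g)=C_0\eta u_g\log N$ for $g\neq f$, and put
$$P_j=p_{L^{(j)}}(f)=\mathbb P\big(\langle a_g,\xi\rangle\le C_0u_g\log N-j/\eta\ \ \forall g\ne f\big).$$
The law of $\xi$ given $E$ is log-concave. For a large universal $C_0$, (F4) and a union bound therefore give $P_0\ge\gamma(E)/2\ge20\alpha$. Now let
$$J=\big\lceil\eta u\big(C_0\log N+\sqrt{2\log(1/\alpha)}\big)\big\rceil .$$
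Averaging the constraints with the weights $\lambda$ shows that
$$P_J\le\mathbb P\Big(\big\langle\textstyle\sum_g\lambda_ga_g,\xi\big\rangle\le-u\sqrt{2\log(1/\alpha)}\Big)\le\alpha .$$
Stability gives $P_j+\alpha\le e^\epsilon(P_{j+1}+\alpha)$ for every $j$, so $21\le2e^{J\epsilon}$. Thus $J\epsilon>2$, and hence $J-1\ge1/\epsilon$. It follows that $\eta u\log(N/\delta)\gtrsim1/\epsilon$. ∎

## References

- J. Abernethy, Y. H. Jung, C. Lee, A. McMillan, A. Tewari. Online learning via the differential privacy lens. NeurIPS, 2019.
- T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. AMS, 1955.
- F. Aurenhammer, F. Hoffmann, B. Aronov. Minkowski-type theorems and least-squares clustering. Algorithmica, 1998.
- A. Belloni, E. X. Fang, S. Shen. Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. arXiv:2408.13348, 2024.
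- A. Block, M. Bun, R. Desai, A. Shetty, Z. S. Wu. Oracle-efficient differentially private learning with public data. NeurIPS, 2024.
- A. Block, Y. Dagan, N. Golowich, A. Rakhlin. Smoothed online learning is as easy as statistical learning. COLT, 2022.
- A. Block, A. Shetty. Small loss bounds for online learning separated function classes: a Gaussian process perspective. arXiv:2502.10292, 2025.
- C. Borell. Convex measures on locally convex spaces. Ark. Mat., 1974.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- V. Chernozhukov, D. Chetverikov, K. Kato. Detailed proof of Nazarov's inequality. arXiv:1711.10696, 2017.
- A. Colesanti, D. Hug. Steiner type formulae and weighted measures of singularities for semi-convex functions. Trans. AMS, 2000.
- A. De, S. Nadimpalli, R. Servedio. Gaussian approximation of convex sets by intersections of halfspaces. arXiv:2311.08575, 2023.
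- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- M. Hutter, J. Poland. Adaptive online prediction by following the perturbed leader. JMLR, 2005.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
- A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. FOCS, 2008.
- R. Latała. On the equivalence between geometric and arithmetic means for log-concave measures. In *Convex Geometric Analysis*, MSRI Publications 34, 1999.
- F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, 2003.
- S. Neel, A. Roth, G. Vietri, Z. S. Wu. Oracle efficient private non-convex optimization. ICML, 2020.
- J. Negrea, A. Terenin, G. Farina. Anisotropic Gaussian follow-the-perturbed-leader for structured online learning. arXiv:2612.49037, 2026.
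- A. Prékopa. On logarithmic concave measures and functions. Acta Sci. Math. (Szeged), 1973.
- S. Vijaykumar. A scale-free density bound for Gaussian maxima. arXiv:2605.29066, 2026.
- S. Voitovych, A. Block, A. Rakhlin, A. Shetty. Oracle-efficient and parameter-free agnostic smoothed online learning. arXiv:2610.10499, 2026.
- G. Wang, Z. Hu, V. Muthukumar, J. Abernethy. Adaptive oracle-efficient online learning. NeurIPS, 2022.

## Appendix A. Related Work

**Stability of Gaussian minimizers.** The lemma of Block and Shetty (2025) develops results of Block et al. (2022, 2024). Belloni et al. (2024) prove anti-concentration for differences of Gaussian maxima, with bounds expressed through pairwise covariances. Negrea et al. (2026) give a regret upper bound for Gaussian FTPL with general covariance. Their bound exploits restricted linear rewards, which we do not consider, and it typically requires a normal-cone condition of the form $\langle f,g\rangle\le\langle f,f\rangle$. We know of no earlier upper and lower bounds that match, up to logarithms, for every covariance.

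**Shift arguments.** Translating the noise in a direction that favors the current minimizer is a standard device. Neel et al. (2020) use it after mapping the class to a sphere, and Wang et al. (2022) use it under their approximability condition, of which $\rho_\infty$ is a Euclidean analogue. The first part of Corollary 1 is essentially this known argument. Lemma 2 adds the potential $h$, which makes (2) a cyclic monotonicity condition with a margin, and Lemma 3 shows that this condition is necessary. Voitovych et al. (2026) also compare Gaussian FTPL with an auxiliary learner, for smoothed data. Prescribing the cell masses in Lemma 3 is the semi-discrete transport construction of Aurenhammer et al. (1998).

**Gaussian geometry.** Nazarov's inequality (Nazarov, 2003; Klivans et al., 2008; Chernozhukov et al., 2017) is proved by erecting disjoint prisms over the facets of a polyhedron. It gives absolute density bounds, as do refinements such as that of Vijaykumar (2026). Lemma 1 extends the disjointness idea to faces of every codimension, using the polyhedral case of the Steiner formula for convex functions (Colesanti and Hug, 2000). Inequality (4) is a relative version of the $O(\log N)$ convex influence bound of De et al. (2023, Proposition 69).

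## Appendix B. Proof of Lemma 1

**A change of variables.** Add an affine piece with $a_0=0$ and $b_0=2\tau$, and let $\tilde\psi=\max\{\psi,-2\tau\}$ be the resulting maximum. For a nonempty set $A\subset\{0,\dots,n\}$, let $Q_A$ be the set of points at which exactly the pieces in $A$ are active. Let $C_A=\operatorname{conv}\{a_i:i\in A\}$ and $j_A=\dim C_A$. At each point of $Q_A$, the subdifferential of $\tilde\psi$ is $C_A$. If $Q_A$ is nonempty, it is relatively open in an affine subspace of dimension $m-j_A$, orthogonal to the affine hull of $C_A$.

Let $\mathcal S=\bigcup_AQ_A\times C_A$. On each part of this disjoint union, put $j=j_A$, and let $\Theta$ be the product of the Lebesgue measures of dimensions $m-j$ and $j$.

For every $\theta>0$, the map $(z,v)\mapsto z+\theta v$ is a bijection from $\mathcal S$ onto $\mathbb R^m$. Indeed, $x-z\in\theta\,\partial\tilde\psi(z)$ holds exactly when $z$ is the unique minimizer of $\theta\tilde\psi+\frac12\|x-\cdot\|^2$. By orthogonality, this map multiplies volume by $\theta^j$. Hence, for measurable $F\ge0$,
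$$\mathbb EF(\xi)=\int_{\mathcal S}\theta^j\,(F\varphi)(z+\theta v)\,d\Theta .\tag{5}$$
We will use (5) at three different scales.

**Sparse projections.** Let $M_l(x)$ be the largest norm of the projection of $x$ onto the span of at most $l$ of the vectors $a_1,\dots,a_n$. It is a maximum of at most $n^l$ functions, each 1-Lipschitz with Gaussian mean at most $\sqrt l$. By (F1),
$$\mathbb EM_l(\xi)\le\sqrt l+\sqrt{2l\log n}\le\sqrt{3l\Lambda}.$$
Since $M_l$ is itself 1-Lipschitz, for every $\sigma>0$ we have
$$\mathbb Ee^{\sigma M_l(\xi)}\le e^{\sigma\sqrt{3l\Lambda}+\sigma^2/2},\qquad\mathbb P(M_k(\xi)>H)\le p/6 .\tag{6}$$
By Carathéodory's theorem, if $(z,v)\in\mathcal S$, then $v$ is a convex combination of at most $j+1$ active vectors. Thus $|\langle v,y\rangle|\le\|v\|M_{j+1}(y)$ for all $y$.

**Parameters.** Set
$$\sigma=\frac13\sqrt{\frac k\Lambda},\qquad R=4e\,p^{-1/k},\qquad s=\frac\sigma{2R},\qquad\theta=\frac{4s}r .$$
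Then $\tau=sr/2$. Write $x=z+\theta v$, and call $\int_E\theta^j\varphi(x)\,d\Theta$ the *mass* of a set $E\subset\mathcal S$. By (5), the set $B=\{(z,v):\psi(x)\le0\}$ has mass $p$. On $B$, convexity gives
$$0\ge\tilde\psi(x)\ge\tilde\psi(z)+\theta\|v\|^2\ge-2\tau+\theta\|v\|^2 .$$
Therefore, on $B$,
$$\|v\|\le r/2,\qquad\theta\|v\|\le2s,\qquad R\theta\|v\|\le\sigma .\tag{7}$$

**Step 1: large values of $j$ are rare.** On $B$, put $y=z+R\theta v$, so that $x=y-(R-1)\theta v$. By (7), $\varphi(x)\le\varphi(y)e^{\sigma M_{j+1}(y)}$. Apply (5) at scale $R\theta$, and then (6). For $i\ge k$, the mass of $B\cap\{j=i\}$ is at most
$$R^{-i}\,\mathbb Ee^{\sigma M_{i+1}(\xi)}\le R^{-i}\exp\Big(\frac{\sqrt6}3\,i+\frac i{18}\Big)\le\Big(\frac eR\Big)^i=\Big(\frac{p^{1/k}}4\Big)^i .$$
The sum over $i\ge k$ is at most $p/3$. By the second part of (6), the set
$$B'=B\cap\{j\le k-1\}\cap\{M_k(x)\le H\}$$
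therefore has mass at least $p/2$.

**Step 2: the remaining points move inward.** Let $(z,v)\in B'$, and suppose that $\psi(z)>-2\tau$. Then the added piece is inactive at $z$, so $v$ is a convex combination of at most $k$ vectors active for $\psi$. Also $\langle v,z\rangle\le\langle v,x\rangle\le H\|v\|$. The hypothesis gives $\|v\|\ge r$, which contradicts (7).

Hence $\psi(z)\le-2\tau$. By convexity, the midpoint $x'=z+\theta v/2$ of $z$ and $x$ satisfies $\psi(x')\le-\tau$. By (7) and $M_k(x)\le H$, we also have $\varphi(x')\ge\varphi(x)e^{-sH-s^2/2}$. Applying (5) at scale $\theta/2$ gives
$$\Psi(-\tau)\ge\int_{B'}(\theta/2)^j\varphi(x')\,d\Theta\ge2^{-k}\,p\,e^{-sH-s^2/2}.$$

Finally, $s=p^{1/k}\sqrt{k/\Lambda}\,/(24e)$ and $\log(6/p)\le6kp^{-1/k}$. Thus
$$sH+\frac{s^2}2\le\frac{(\sqrt3+\sqrt{12})\,k}{24e}+\frac k{2(24e)^2}\le\frac k{10}.$$
Since $\log2+\frac1{10}<1$, we conclude that $\Psi(-\tau)\ge e^{-k}p$. ∎

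## Appendix C. Proof of Theorem 1

**Upper bound.** Let $S=\sqrt{\log N}/\rho_{\rm st}$, so that $\Gamma=\mathcal GS$. Suppose that $\eta\ge C_1S$ for a large universal $C_1$; in particular $\mu=1/(\eta\rho_{\rm st})\le1$. With $h$ from Lemma 2, put
$$p_t=p_{L_{t-1}},\qquad q_t=p_{L_t+h/\rho_{\rm st}},\qquad V=\sum_t\langle p_t,\ell_t\rangle .$$
Let $f^\circ$ minimize $L_T$.

The Be-the-Leader lemma (Kalai and Vempala, 2005) states that if $g_t$ minimizes $L_t+Q$ for a fixed function $Q$, then $\sum_t\ell_t(g_t)\le L_T(f^\circ)+Q(f^\circ)-\min Q$. Take $Q=h/\rho_{\rm st}+\eta\omega$ and average over $\xi$. This gives
$$\sum_t\langle q_t,\ell_t\rangle\le L^\star+D/\rho_{\rm st}+\eta\mathcal G.\tag{8}$$
Next, apply Lemma 2, treating the cases $p_t(f)\ge N^{-4}$ and $p_t(f)<N^{-4}$ separately. We obtain
$$p_t(f)-q_t(f)\lesssim\mu\Big(p_t(f)\sqrt{\log N}+\frac{\sqrt{p_t(f)}}N\Big).\tag{9}$$

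To be selected, $f$ must beat $f^\circ$. Hence $\sqrt{p_t(f)}\le\chi(L_{t-1}(f))$, where
$$\chi(u)=\exp\Big(-\frac{(u-L^\star)_+^2}{4\eta^2D^2}\Big).$$
Since $\chi$ is nonincreasing and $\ell_t\le1$,
$$\sum_t\ell_t(f)\sqrt{p_t(f)}\le\int_0^\infty\chi(u-1)\,du\le L^\star+1+2\eta D .\tag{10}$$

Multiply (9) by $\ell_t(f)$, sum over $t$ and $f$, and use (8) and (10). Since $1\le D/\rho_{\rm st}\lesssim\eta\mathcal G$, we find that
$$V-L^\star\le C\eta\mathcal G+\frac{CS}\eta\,(V+L^\star).$$
For large $C_1$, this rearranges to $V-L^\star\lesssim\eta\mathcal G+SL^\star/\eta$. Taking $\eta=C_1S+\sqrt{S\bar L/\mathcal G}$ proves the upper bound.

**Lower bounds.** Fix $\eta$. We use two loss sequences.

*First sequence.* Let $f^\circ$ be an endpoint of a diameter of $\mathcal F$. In every round, give loss 0 to $f^\circ$ and loss 1 to every other function. Then $L^\star=0$ and
$$\mathrm{Reg}_T=\sum_{t=0}^{T-1}\mathbb P\Big(\eta\max_g\big(\omega(f^\circ)-\omega(g)\big)>t\Big).$$
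The limit as $T\to\infty$ is at least $\eta\mathcal G$. Keeping only the other endpoint of the diameter in the maximum also gives $\mathrm{Reg}_T\gtrsim\min\{T,\eta D\}$.

*Second sequence.* Take $L$, $A$ and $\Delta$ from Lemma 3, and let $J=\lceil\eta\Delta\rceil$. By telescoping, there is an integer $0\le j<J$ for which $L'=L+j\mathbf 1_A$ satisfies
$$p_{L'}(A)-p_{L'+\mathbf 1_A}(A)\ge\frac1{16J}.$$
The adversary first builds up the cumulative loss $L'-\min L'$. This keeps the best loss at zero and takes
$$T_1=\lceil\operatorname{osc}L'\rceil\le1+3\eta D\sqrt{2\log(2N)}$$
rounds. It then plays the pair of losses $(\mathbf 1_A,\mathbf 1_{A^c})$ a total of $n$ times. Each pair costs every function exactly 1, and so restores the learner's distribution. Each pair costs the learner
$$p_{L'}(A)+1-p_{L'+\mathbf 1_A}(A)\ge1+\frac1{16J}.$$
Thus $L^\star=n$, and the regret is at least $n/(16J)$.

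*Fixed loss budget.* With $n=\lfloor\bar L\rfloor$, the two sequences give
$$\mathcal R(\eta,\bar L)\ge\max\Big\{\eta\mathcal G,\ \frac{\bar L}{32\lceil\eta\Delta\rceil}\Big\}\gtrsim\min\Big\{\bar L,\sqrt{\mathcal G\bar L/\Delta}\Big\}.$$
Since $\mathcal G/\Delta\asymp\Gamma/\log N$, this is the first lower bound.

*Fixed horizon.* Let $T\ge4$. If $T_1>T/2$, then $\eta D\gtrsim T/\sqrt{\log N}$, and the first sequence already has regret $\gtrsim T/\sqrt{\log N}$. Otherwise, use the second sequence with $n=\lfloor T/4\rfloor$, padded with zero losses. The larger of the two regrets is then at least a constant times
$$\max\Big\{\min\{T,\eta D\},\ \frac T{\lceil\eta\Delta\rceil}\Big\}\gtrsim\min\Big\{T,\sqrt{TD/\Delta}\Big\}.$$
Since $D/\Delta\gtrsim\Gamma/\log^{3/2}N$, the last claim follows. ∎

## Appendix D. Miscellaneous Proofs

### D.1 Proof of Proposition 1

1. Every drift is at least $\rho_\infty$, so $\rho_{\rm st}\ge\rho_\infty$. The chain that alternates between a closest pair has drift $\rho$. For the remaining bound, fix $f_0\in\mathcal F$. Equality of the marginals gives $\mathbb E\|\mathbf g-f_0\|^2=\mathbb E\|\mathbf f-f_0\|^2$, and hence
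$$\rho^2\le\mathbb E\|\mathbf f-\mathbf g\|^2=2\,\mathbb E\langle\mathbf f-f_0,\mathbf f-\mathbf g\rangle\le2D\,\mathbb E\|\mathbf f-\mathbb E[\mathbf g\mid\mathbf f]\| .$$

2. For $g\ne f$ we have $\langle f,f-g\rangle=\|f-g\|^2/2\ge\rho^2/2$. Average over $\lambda$ and apply the Cauchy–Schwarz inequality.

3. For binary functions, $\langle g-f,g'-f\rangle\ge0$, because every coordinate contributes a nonnegative term. Hence $d(f,\lambda)^2\ge\rho^2\sum_g\lambda_g^2\ge\rho^2/k$.

4. The variable $\sum_g\lambda_g|\omega(g)-\omega(f)|$ is a nonzero seminorm of $\xi$, so it has a continuous law. Let $u_{f,\lambda}(\delta)$ be its $\delta$-quantile. Then
$$\rho_{\rm sb}(\delta)=\inf_{f,\lambda}\max\{d(f,\lambda),\,u_{f,\lambda}(\delta)\},$$
which is nondecreasing in $\delta$. Some weight $\lambda_g$ is at least $1/N$, so $u_{f,\lambda}(\delta)\gtrsim\delta\rho/N$, which gives positivity. Finally, (F5) gives $\delta\le C\delta'\,u_{f,\lambda}(\delta)/u_{f,\lambda}(\delta')$.

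5. Assume that $\rho_k>0$. By Theorem 3, some $\eta\asymp\log N/\rho_k$ is $(\frac1{64},\frac1{64N})$-stable. At this level, whenever $\|L-L'\|_\infty\le1$, every set $A$ satisfies
$$p_L(A)-p_{L'}(A)\le e^{1/64}-1+\tfrac1{64}<\tfrac1{16}.$$
Lemma 3 therefore forces $\eta\Delta>1$, which is the claim. ∎

### D.2 Proof of Corollary 1

Suppose first that $\rho_\infty>0$. By Lemma 4, the right derivative of $\log\Psi$ is at most $\sqrt{2\log(e/\delta)}/\rho_\infty$ wherever $\Psi\ge\delta/e$. For $\eta=2\sqrt{2\log(e/\delta)}/(\epsilon\rho_\infty)$, it follows that
$$\Psi(0)\le e^\epsilon\max\{\Psi(-2/\eta),\ \delta/e\}.$$
By (1), this noise level is stable.

Otherwise, Theorem 3 gives $\eta^\star(\epsilon,\delta)=O(\delta^{-1/k})$. Since $\rho_{k+1}=0$, there is a pair $(f,\lambda)$ with zero drift and with $\lambda$ supported on at most $k+1$ functions. The corresponding vectors $g-f$ are linearly dependent, so they span a subspace of dimension at most $k$. If $\Pi$ is the orthogonal projection onto this subspace, then
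$$\sum_g\lambda_g|\omega(g)-\omega(f)|\le D\|\Pi\xi\| .$$
For $u\le1$ we have $\mathbb P(\|\Pi\xi\|\le u)\ge c_ku^k$, where $c_k>0$ depends only on $k$. Hence $\rho_{\rm sb}(\delta/\epsilon)=O(\delta^{1/k})$, and Theorem 2 gives $\eta^\star(\epsilon,\delta)=\Omega\big(\delta^{-1/k}/\log(1/\delta)\big)$. ∎
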